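\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\mathsf{T}}

\title{The Minimax Rate of Gibbs Learning for Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gibbs learning draws a hypothesis from a prior conditioned on fitting the training set. It is the standard model for the view that machines generalise because good solutions are abundant. We determine how well the best possible prior on halfspaces performs on separable data. Suppose the inputs lie in the unit ball of $\R^p$, $p\ge2$, and are separated by a hyperplane through the origin with margin $\gamma\le1/9$. After $m$ examples, the worst-case expected risk, minimised over all priors on halfspaces, is within universal constant factors of
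\[
\min\left\{1,\ \frac pm,\ \frac{\sqrt p}{\gamma m},\ \frac{\sqrt{\ln(\e+\gamma^2m)}}{\gamma^2m}\right\}.
\]
The uniform prior attains this rate. Thus in high dimension a typical interpolator improves on the PAC-Bayes margin bound, and on the worst case of the annealed approximation, by the square root of a logarithm. On the other hand, no prior on halfspaces attains the worst-case rate $1/(\gamma^2m)$ of the support vector machine, even if it is chosen with knowledge of $p$, $\gamma$ and $m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classical learning theory certifies a machine by showing that every hypothesis which fits the training set has low risk. Heavily overparametrised machines have no such certificate, since they can also fit random labels \citep{zhang}. \citet{marcu} proposed studying a typical hypothesis instead. A machine is then a probability distribution over hypotheses, which we call its prior, and learning means drawing from the prior conditioned on the training set. This is \emph{Gibbs learning}. Using an annealed approximation, they argued that its risk is governed by the prior mass of low-risk hypotheses, a property they call \emph{attunement}. They concluded that designers should aim for good attunement rather than small capacity. A similar view underlies the suggestion that neural networks owe their performance to the volume of good solutions rather than to the training algorithm \citep{valle,chiang,buzaglo}.

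This paper asks how far that design principle can be taken. A prior can always be attuned to one problem, by concentrating it on the answer. The meaningful question is how well one prior can be attuned to a whole family of problems. We take the basic family in which learning is possible at unlimited capacity, namely data that are linearly separable with margin $\gamma$. Here the support vector machine has expected risk $O(1/(\gamma^2m))$ in every dimension, which is optimal. Can a well-chosen prior make a typical solution equally good?

For priors on halfspaces we answer this question up to constant factors, for all $m$, all $p\ge2$ and all $\gamma\le1/9$. In high dimension the uniform prior has worst-case risk of order $\sqrt{\ln(\gamma^2m)}/(\gamma^2m)$, and \emph{no other prior does better}. The lower bound assumes nothing about symmetry, convexity or smoothness of the prior. It covers sparse and quantised weights, the priors induced by deep linear networks, and halfspaces with a bias term. Abundance of good solutions therefore accounts for the performance of margin maximisation up to a slowly growing factor, and that factor cannot be designed away within this class of machines.

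Both halves of the proof rest on a balance of forces. The training examples push the weights away from where the prior would put them. With the uniform prior the total force is at most of order $\sqrt{\ln(\gamma^2m)}/\gamma^2$, and it bounds the number of leave-one-out errors. For an arbitrary prior we embed a fixed data set in $\R^p$ at random. A group of frequent examples then generates a force of this size, and it presses on rare examples that can each resist only a bounded amount. Section~\ref{sec:framework} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:annealed} shows that the annealed approximation gives a different worst-case rate. Appendix~\ref{app:pac} contains the high-probability bound and Appendix~\ref{app:gauss} two lemmas on Gaussian processes.

Gibbs learning of the perceptron has long been studied for particular data distributions \citep{gardner,engel}, and for a teacher drawn from the prior \citep{hks}. \citet{theisen} argued that good interpolators are abundant, while \citet{chen} showed that in Gaussian models a uniformly random interpolator can be worse than one found by optimisation. These results concern a fixed prior. For arbitrary distributions, the standard tool bounds the risk by the log-volume of the set of solutions \citep{mcallester,herbrich}. The best dimension-free rate it gives is $\ln(\gamma^2m)/(\gamma^2m)$. This is also the sharp guarantee that holds simultaneously for all halfspaces with training margin $\gamma$ \citep{gronlund,larsen}. For the support vector machine, see \citet{vapnik} for bounds in expectation and \citet{bousquet} and \citet{hanneke} for bounds with high probability. We know of no earlier lower bound that separates it from all priors on halfspaces.

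\section{Framework}
\label{sec:framework}

Let $\mathcal P(p,\gamma)$ be the set of distributions of a pair $(x,y)\in\R^p\times\{-1,1\}$ for which there is a unit vector $w^*$ such that, almost surely,
\[
\|x\|\le1\qquad\text{and}\qquad y\ip{w^*}{x}\ge\gamma .
\]
A finite sample satisfying these inequalities is said to have margin $\gamma$. A \emph{halfspace} is a pair $(w,b)$ with $\|w\|=1$ and $b\in\R$. It classifies $(x,y)$ correctly if $y(\ip wx+b)>0$, and its \emph{risk} is the probability that it fails to do so. The \emph{version space} of a sample $\D$ is the set of halfspaces that classify all of $\D$ correctly.

Given a prior $\pi$ on halfspaces, let $Z(\D)$ be the mass of the version space. Gibbs learning draws $m$ independent examples and returns a draw from the \emph{posterior}, which is $\pi$ conditioned on their version space. We write $R$ for the risk of the returned halfspace. The prior may depend on $p$, $\gamma$ and $m$. We call it \emph{admissible} if $Z(\D)>0$ for every sample of size $m$ with margin $\gamma$, since otherwise the procedure is not always defined. The \emph{uniform prior} has $b=0$ and $w$ uniform on the sphere. The \emph{majority vote} predicts the label favoured by the posterior, with ties counted as errors. Its risk is at most twice the posterior mean of $R$.

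Throughout, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$, and $\Phi$ is the standard normal distribution function.

\subsection{The Worst-Case Learning Curve}

Define
\begin{equation}\label{eq:N}
N=N(p,\gamma,m)=\min\left\{m,\ p,\ \frac{\sqrt p}{\gamma},\ \frac{\sqrt{\ln(\e+\gamma^2m)}}{\gamma^2}\right\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $p\ge2$, $0<\gamma\le1$ and $m\ge1$. For the uniform prior and every distribution in $\mathcal P(p,\gamma)$,
\[
\E R\le\frac{6N}{m}.
\]
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ over the sample and the draw,
\[
R\le\frac{24N+4\ln(1/\delta)}{m}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $p\ge2$, $0<\gamma\le1/9$ and $m\ge1$. For every admissible prior on halfspaces there is a distribution in $\mathcal P(p,\gamma)$ for which
\[
\E R\ge\frac{cN}{m}.
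\]
If the prior is supported on halfspaces with $b=0$, the same bound holds for the expected risk of its majority vote.
\end{theorem}

Together these show that $\inf_\pi\sup_{\mathcal P(p,\gamma)}\E R$ is of order $N/m$ when $\gamma\le1/9$.

Over all learning algorithms, the minimax expected risk is of order $\min\{m,p,\gamma^{-2}\}/m$, and the support vector machine attains it \citep{ehrenfeucht,vapnik}. If $p$ or $m$ is at most $\gamma^{-2}$, the two rates agree. Otherwise the best prior loses a factor of order
\[
\min\left\{\gamma\sqrt p,\ \sqrt{\ln(\e+\gamma^2m)}\right\}.
\]
For fixed $p\ge\gamma^{-2}$ and large $m$, the coefficient of $1/m$ is therefore of order $\sqrt p/\gamma$. This is the geometric mean of the two classical measures of complexity, $p$ and $\gamma^{-2}$.

\section{The Uniform Prior}
\label{sec:upper}

Since $b=0$, only the direction of $w$ matters, and in this section we take $w$ to be a standard normal vector with density $\varphi$. Fix a sample $\D$ of size $n$ with margin $\gamma$, and put $z_i=y_ix_i/\|x_i\|$. Then $\ip{w^*}{z_i}\ge\gamma$, and the version space is the open convex cone
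\[
K=\{w:\ip w{z_i}>0\text{ for all }i\}.
\]
Let $\bar w$ be the posterior mean. Let $\D^{-i}$ be the sample without example $i$, and define
\[
q_i=1-\frac{Z(\D)}{Z(\D^{-i})},\qquad a(\D)=\sum_{i=1}^nq_i .
\]
Thus $q_i$ is the probability that Gibbs learning on $\D^{-i}$ misclassifies example $i$.

The next lemma expands $\bar w$ in the examples, as is familiar in Gaussian process classification \citep{opper}. Its final step follows the classical leave-one-out argument for the support vector machine.

\begin{lemma}\label{lem:force}
$a(\D)\le\min\bigl\{2\|\bar w\|^2,\ \sqrt{2\pi}\,\|\bar w\|/\gamma\bigr\}$.
\end{lemma}

\begin{proof}
If a vector $z_i$ is repeated, each copy has $q_i=0$. Deleting the extra copies changes neither $K$ nor the other $q_j$, so we may assume the $z_i$ are distinct. Up to a set of zero surface measure, the boundary of $K$ is then the disjoint union of the faces
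\[
F_i=\{w:\ip w{z_i}=0,\ \ip w{z_j}>0\text{ for }j\ne i\}.
\]
Since $w\varphi(w)=-\nabla\varphi(w)$, the divergence theorem gives
\begin{equation}\label{eq:rep}
\bar w=\sum_i\alpha_iz_i,\qquad \alpha_i=\frac1{Z(\D)}\int_{F_i}\varphi\ \ge0 .
\end{equation}
Put $h_i=\ip{\bar w}{z_i}>0$. We claim that
\begin{equation}\label{eq:qi}
q_i\le2\alpha_ih_i\qquad\text{and}\qquad q_i\le\sqrt{2\pi}\,\alpha_i .
\end{equation}

Assume $q_i>0$, as there is otherwise nothing to prove. Let $f$ and $F$ be the density and distribution function of $\ip w{z_i}$ under the posterior of $\D^{-i}$, so that $F(0)=q_i\in(0,1)$. Marginals of log-concave functions are log-concave \citep{prekopa}. Hence $f(t)$ is $\e^{-t^2/2}$ times a log-concave function, and $F$ is log-concave. In particular $f/F$ is non-increasing, and for $t>0$,
\[
f(t)\le\frac{f(t)}{F(t)}\le\frac{f(0)}{q_i}.
\]
Under the posterior of $\D$, the variable $\ip w{z_i}$ has density $g=f/(1-q_i)$ on $(0,\infty)$ and mean $h_i$. Also $f(0)/(1-q_i)=\alpha_i$. Therefore
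\[
\sup g\le\alpha_i/q_i .
\]
Any density on $(0,\infty)$ with mean $h_i$ has supremum at least $1/(2h_i)$, which gives the first inequality in \eqref{eq:qi}. Because $\ln g(t)+t^2/2$ is concave, $g(t)\le(\sup g)\,\e^{-(t-t_0)^2/2}$, where $t_0$ is the mode. Integrating gives $\sup g\ge1/\sqrt{2\pi}$, and hence the second inequality.

Finally, taking inner products of \eqref{eq:rep} with $\bar w$ and with $w^*$ gives $\sum_i\alpha_ih_i=\|\bar w\|^2$ and $\gamma\sum_i\alpha_i\le\|\bar w\|$. Summing \eqref{eq:qi} completes the proof.
\end{proof}

\begin{lemma}\label{lem:volume}
We have $\|\bar w\|^2\le p$ and
\[
\frac12\|\bar w\|^2\le\ln\frac1{Z(\D)}\le\frac{1+\ln(1+\gamma^2n)}{\gamma^2}.
\]
\end{lemma}

\begin{proof}
Conditioning on a cone does not change the law of $\|w\|$, so $\|\bar w\|^2\le\E\|w\|^2=p$. By Jensen's inequality,
\[
\e^{\|\bar w\|^2}\le\frac1{Z(\D)}\int_K\e^{\ip{\bar w}w}\varphi(w)\,\dd w\le\frac{\e^{\|\bar w\|^2/2}}{Z(\D)} .
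\]
For the last bound let $B=\{w:|\ip w{z_i}|<\lambda\text{ for all }i\}$. The translate $B+(\lambda/\gamma)w^*$ lies in $K$. Since $B$ is symmetric, translation by a vector $v$ multiplies its Gaussian measure by at least $\e^{-\|v\|^2/2}$. By the inequality of \citet{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
\[
Z(\D)\ge\e^{-\lambda^2/(2\gamma^2)}\bigl(1-\e^{-\lambda^2/2}\bigr)^n .
\]
Take $\lambda^2/2=\ln(1+\gamma^2n)$ and use $n\ln(1+1/(\gamma^2n))\le\gamma^{-2}$.
\end{proof}

For $n\le m+1$ we have $1+\ln(1+\gamma^2n)\le2\ln(\e+\gamma^2m)$. The two lemmas and the trivial bound $a(\D)\le n$ then give
\begin{equation}\label{eq:loo}
a(\D)\le\min\left\{m+1,\ 2p,\ \frac{\sqrt{2\pi p}}\gamma,\ \frac{2\sqrt{2\pi\ln(\e+\gamma^2m)}}{\gamma^2}\right\}\le6N .
\end{equation}
By exchangeability, $\E R=\E a(\D)/(m+1)$ for a random sample $\D$ of size $m+1$. This proves the first part of Theorem~\ref{thm:upper}. The second part is proved in Appendix~\ref{app:pac}.

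The argument for the expected risk involves only the span of $m+1$ examples. The bound without the terms in $p$ therefore also holds for a centred Gaussian process prior with any kernel, with norm and margin measured in its feature space.

\section{Arbitrary Priors}
\label{sec:lower}

\subsection{Lists}

We first replace the prior by a deterministic object. A \emph{list} is a sequence of halfspaces $(w_i,b_i)$ whose closure contains every halfspace with $b=0$. The \emph{list learner} returns the first entry that fits the sample. Learners of this kind appear in order compression schemes \citep{darnstadt}. If the entries are drawn independently from a prior, the first one that fits is a draw from the posterior. This is the guess-and-check procedure of \citet{chiang}. We will construct a random problem that is hard for every fixed list.

We need two lemmas about the first entry of a sequence to pass a Gaussian test. In both, $w_1,w_2,\dots$ are fixed unit vectors, $\tau_1,\tau_2,\dots$ are fixed real numbers, and $g_0,g_1,\dots,g_\ell$ are independent standard normal vectors. We write $\eta_i=\ip{g_0}{w_i}$ and assume that the index $T$ is almost surely finite. The proofs are in Appendix~\ref{app:gauss}.

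The first lemma says that a single constraint is satisfied with little to spare.

\begin{lemma}\label{lem:overshoot}
If $T=\min\{i:\eta_i>\tau_i\}$, then $\E(\eta_T)_-\le1$ and $\E\bigl(\eta_T-(\tau_T)_+\bigr)_+\le8$.
\end{lemma}

The second says that a block of $2^\ell$ constraints forces a displacement of order $\sqrt\ell$, however the sequence is ordered.

\begin{lemma}\label{lem:escape}
There is a universal $\ell_0$ such that the following holds for $\ell\ge\ell_0$. Let $\nu_i=\ell^{-1/2}\sum_{l=1}^\ell|\ip{g_l}{w_i}|$ and $T=\min\{i:\tau_i+\eta_i>\nu_i/5\}$. Then with probability at least $0.99$,
\[
(\eta_T)_++(\tau_T)_+\ge\sqrt\ell/40 .
\]
\end{lemma}

\subsection{A Hard Distribution}
\label{sec:hard}

Fix integers $J$, $\ell$ and $n$, with $\ell$ larger than a universal constant, such that
\begin{equation}\label{eq:params}
2\le J\le n\le\frac{J\sqrt\ell}{2\cdot10^6},\qquad m\ge J\e^{4\ell},\qquad d:=2+n+J+J\ell\le\frac p{16}.
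\end{equation}
Put $\mu=J^{-1/2}$. Name the coordinates of $\R^d$ as $u$, $v$, $\xi_j$, $\eta_k$ and $\zeta_{kl}$, where $j\le n$, $k\le J$ and $l\le\ell$. Write $e(u),e(v),\dots$ for the corresponding basis vectors. The \emph{rare} vectors are
\[
z_j=\mu\,e(u)-e(v)+e(\xi_j),\qquad j\le n .
\]
The \emph{frequent} vectors form $J$ blocks. Block $k$ consists of
\[
z_{k,\sigma}=\mu\,e(u)+e(v)+e(\eta_k)+\frac1{5\sqrt\ell}\sum_{l=1}^\ell\sigma_l\,e(\zeta_{kl}),\qquad\sigma\in\{-1,1\}^\ell .
\]
Give each rare vector probability $1/(100m)$, and divide the remaining probability equally among the frequent vectors. Since $n\le m$, this remainder exceeds $1/2$.

Let $\Gamma$ be a $p\times d$ matrix of independent standard normal entries. To generate an example, draw a vector $z$ as above and an independent uniform sign $y$, and set
\[
x=\frac{y\,\Gamma z}{3\sqrt p}.
\]
Call this distribution $P_\Gamma$. Each vector $z$ carries two examples, one for each label.

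Almost surely $\Gamma$ has rank $d$. Then $w^\circ=\Gamma(\Gamma^\tr\Gamma)^{-1}e(u)$ satisfies $\ip{w^\circ}{\Gamma z}=\mu$ for every $z$. So every sample is strictly separable, and every list contains an entry that fits it.

Call $\Gamma$ \emph{good} if all its singular values lie in $[\frac12\sqrt p,\frac32\sqrt p]$. They lie within $\sqrt d+\theta$ of $\sqrt p$ with probability at least $1-2\e^{-\theta^2/2}$ \citep[Theorem II.13]{davidson}. Taking $\theta=\sqrt p/4$, and noting that $p\ge16\ell$ is large,
\begin{equation}\label{eq:good}
\Prob(\Gamma\text{ is good})\ge1-2\e^{-p/32}\ge0.99 .
\end{equation}
If $\Gamma$ is good, then $\|x\|\le1$ because $\|z\|^2\le3$, and $\|w^\circ\|\le2/\sqrt p$. Hence
\begin{equation}\label{eq:margin}
P_\Gamma\in\mathcal P(p,\mu/6).
\end{equation}

\subsection{The Balance of Forces}

\begin{proposition}\label{prop:list}
Assume \eqref{eq:params}, and fix any list and any $j\le n$. With probability at least $0.95$ over $\Gamma$ and a sample of size $m$ from $P_\Gamma$, the list learner misclassifies at least one of the two examples carried by $z_j$.
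\end{proposition}

\begin{proof}
For a halfspace $(w,b)$, let $u,v,\xi_j,\eta_k,\zeta_{kl}$ denote the coordinates of $\Gamma^\tr w$. Each is the inner product of $w$ with its own column of $\Gamma$. Put
\[
\beta=3\sqrt p\,b,\qquad s=\mu u-v,\qquad t=\mu u+v,\qquad\tilde s=s-|\beta|,\qquad\tilde t=t-|\beta| .
\]
The halfspace is correct on the example given by $z$ and $y$ exactly when $\ip{\Gamma^\tr w}z+y\beta>0$. It is therefore correct on both examples carried by $z_j$ exactly when
\begin{equation}\label{eq:rare}
\tilde s+\xi_j>0,
\end{equation}
and on all $2^{\ell+1}$ examples of block $k$ exactly when
\begin{equation}\label{eq:block}
\tilde t+\eta_k>\frac1{5\sqrt\ell}\sum_l|\zeta_{kl}| .
\end{equation}
The pairs $(z,y)$ drawn for the sample are independent of $\Gamma$, and we call them the \emph{draws}. In the estimates below, all coordinates refer to the halfspace returned by the learner. The aim is to show that $\tilde s<-3$ with high probability.

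\medskip\noindent\emph{Step 1: single coordinates.}
Condition on the draws and on all columns of $\Gamma$ except that of $\xi_j$. The entries of the list that fit all sampled examples not carried by $z_j$ then form a fixed subsequence.

If $z_j$ was drawn, the learner returns the first of these entries whose coordinate $\xi_j$ exceeds a fixed threshold. The threshold of each entry is at most its value of $-\tilde s$, so Lemma~\ref{lem:overshoot} applies. If $z_j$ was not drawn, the output does not depend on this column, and $\xi_j$ is standard normal. In either case $\E(\xi_j-\tilde s_-)_+\le8$.

The same argument applies to the column of $\eta_k$, because the sampled examples of block $k$ together impose one lower threshold on $\eta_k$. Thus
\begin{equation}\label{eq:step1}
\E(\xi_j-\tilde s_-)_+\le8\quad(j\le n),\qquad\E(\eta_k)_-\le1\quad(k\le J).
\end{equation}

\medskip\noindent\emph{Step 2: blocks.}
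Each example of block $k$ has probability at least $1/(J2^{\ell+2})$. The probability that one of them is missing from the sample is at most
\[
2^{\ell+1}\exp\bigl(-\e^{4\ell}/2^{\ell+2}\bigr)\le0.01 .
\]
Condition on draws that contain the whole block, and on all columns except those of $\eta_k$ and $\zeta_{k1},\dots,\zeta_{k\ell}$. The learner returns the first entry of a fixed subsequence that satisfies \eqref{eq:block}. Lemma~\ref{lem:escape}, with the values of $\tilde t$ as the $\tau_i$, gives
\begin{equation}\label{eq:step2}
\Prob\bigl((\eta_k)_++\tilde t_+\ge\sqrt\ell/40\bigr)\ge0.98\qquad(k\le J).
\end{equation}

\medskip\noindent\emph{Step 3: directions that the data cannot see.}
Put $X=\sum_j\xi_j$ and $Y=\sum_k\eta_k$. The vectors
\[
o_1=e(u)-\mu\sum_je(\xi_j)-\mu\sum_ke(\eta_k),\qquad o_2=e(v)+\sum_je(\xi_j)-\sum_ke(\eta_k)
\]
are orthogonal to every rare and every frequent vector. So $\Gamma o_1$ and $\Gamma o_2$ are independent of the sample, and hence of the output $w$. Consequently
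\[
G_1=\sqrt J\,\ip w{\Gamma o_1}\qquad\text{and}\qquad G_2=\ip w{\Gamma o_2}
\]
are centred normal variables with variances $n+2J$ and $1+n+J$. Written out in coordinates, these definitions say that
\begin{equation}\label{eq:balance}
J\mu u=X+Y+G_1,\qquad v=Y-X+G_2 .
\end{equation}
These identities take the place of \eqref{eq:rep}, and they hold for every list.

\medskip\noindent\emph{Step 4: the rare examples give way.}
Define
\[
D=3n+\sum_j(\xi_j-\tilde s_-)_++\sum_k(\eta_k)_-+|G_1|+|G_2| .
\]
By \eqref{eq:step1} and $J\le n$, we have $\E D\le3n+8n+n+2\sqrt{3n}\le16n$.

Let $\mathcal E$ be the event $\tilde s\ge-3$. On $\mathcal E$ we have $X\le D$, and also $s\ge-3$, that is, $v\le\mu u+3$. Substituting \eqref{eq:balance} gives
\[
\Bigl(1-\frac1J\Bigr)Y\le X-G_2+3+\frac{X+G_1}J\le4D ,
\]
so $Y\le8D$ and $\sum_k(\eta_k)_+\le9D$. Moreover $\tilde t\le t=2\mu u-s\le2\mu u+3$, so
\[
J\tilde t\le2(X+Y+G_1)+3J\le21D .
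\]
Therefore, on $\mathcal E$,
\[
\sum_{k=1}^J\bigl((\eta_k)_++\tilde t_+\bigr)\le30D .
\]
Multiply by the indicator of $\mathcal E$, take expectations and use \eqref{eq:step2}. This gives
\[
\frac{J\sqrt\ell}{40}\bigl(\Prob(\mathcal E)-0.02\bigr)\le480\,n .
\]
By \eqref{eq:params}, it follows that $\Prob(\mathcal E)\le0.03$.

The vector $z_j$ is drawn with probability at most $0.01$. Given that it is not drawn, $\xi_j$ is standard normal and exceeds $3$ with probability less than $0.01$. So with probability at least $0.95$ we have both $\tilde s<-3$ and $\xi_j\le3$, and then \eqref{eq:rare} fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $H=\gamma^2N$, and let $H_0\ge1$ be a sufficiently large universal constant.

Suppose first that $H\le H_0$, so that $N\le H_0\min\{m,p,\gamma^{-2}\}$. Here the classical argument of \citet{ehrenfeucht} applies to every learner. Put $n=\min\{m,p-1,\lfloor\gamma^{-2}\rfloor-1\}$. Every labelling of $n+1$ orthonormal vectors has margin $\gamma$. Label them at random, give $n$ of them probability $1/(2m)$ each, and give the last one the remaining probability. Each of the $n$ is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. For some labelling the expected risk is thus at least $n/(8m)\ge N/(32H_0m)$.

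Now suppose that $H>H_0$, and choose
\[
J=\Bigl\lfloor\frac1{36\gamma^2}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac{H^2}4\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac{J\sqrt\ell}{2\cdot10^6}\Bigr\rfloor .
\]
We check \eqref{eq:params}. Since $\gamma\le1/9$ we have $J\ge2$, and $n\ge J$ because $H_0$ is large. By \eqref{eq:N}, $H^2\le\gamma^2p$, so $d\le4J\ell\le p/36$. Again by \eqref{eq:N}, $H^2\le\ln(\e+\gamma^2m)$, so $m\ge36J(\e^{4\ell}-\e)\ge J\e^{4\ell}$. In addition $\mu/6\ge\gamma$, and $n\ge c'N$ for a universal $c'>0$.

Let $\pi$ be an admissible prior and $\pi_0$ the uniform prior, and put $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\pi_0$. Independent draws from $\pi_\varepsilon$ almost surely form a list. Let $Q_j^\varepsilon$ be the posterior probability, under $\pi_\varepsilon$, of misclassifying at least one of the examples carried by $z_j$. Averaging Proposition~\ref{prop:list} over the list and using \eqref{eq:good},
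\[
\E\bigl[Q_j^\varepsilon\,\mathbf 1\{\Gamma\text{ is good}\}\bigr]\ge0.94 .
\]
When $\Gamma$ is good, the sample has margin $\gamma$ by \eqref{eq:margin}, so $\pi$ gives its version space positive mass. Hence $Q_j^\varepsilon$ converges, as $\varepsilon\to0$, to the corresponding probability $Q_j$ under $\pi$. By bounded convergence the same inequality holds for $Q_j$. There is therefore a good matrix $\Gamma$ for which
\[
\frac1n\sum_{j=1}^n\E[Q_j\mid\Gamma]\ge0.94 .
\]
The distribution $P_\Gamma$ belongs to $\mathcal P(p,\gamma)$, and each rare example has probability $1/(200m)$ under it. So $\E R\ge0.94\,n/(200m)$, which is the required bound.

If $\pi$ is supported on $b=0$, every halfspace is right on both examples carried by $z_j$ or wrong on both. The majority vote then errs on both whenever $Q_j>1/2$. By Markov's inequality, the expected fraction of $j$ with $Q_j\le1/2$ is at most $0.12$. The vote thus has expected risk at least $0.88\,n/(100m)$. \qed

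\section{Revisiting the Annealed Approximation}
\label{sec:annealed}

Let $r$ be the risk of a halfspace drawn from the uniform prior. The annealed approximation used by \citet{marcu} predicts the expected risk from the distribution of $r$ alone:
\[
R_{\mathrm{ann}}=\frac{\E[r(1-r)^m]}{\E[(1-r)^m]} .
\]
For isotropic data, fluctuations between training sets correct this by a constant factor \citep{engel}. In the worst case they change the rate.

\begin{proposition}\label{prop:annealed}
Fix $0<\gamma\le1/9$. As $m\to\infty$,
\[
\Bigl(\frac1{64}-o(1)\Bigr)\frac{\ln m}{\gamma^2m}\ \le\ \sup_p\ \sup_{\mathcal P(p,\gamma)}R_{\mathrm{ann}}\ \le\ (1+o(1))\frac{\ln m}{\gamma^2m}.
\]
\end{proposition}

\begin{proof}
The denominator of $R_{\mathrm{ann}}$ equals $\E Z(\D)$. Since $\e^{mr}(1-r)^m\le1$, Jensen's inequality for the prior reweighted by $(1-r)^m$ gives $\e^{mR_{\mathrm{ann}}}\le1/\E Z(\D)$. The upper bound now follows from Lemma~\ref{lem:volume}.

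For the lower bound put $\kappa=1/(64\gamma^2)>1$ and $\theta=\kappa\ln m/m$. Let $y=1$. With probability $\theta$ let $x=\gamma e_1-\frac12e_2$. Otherwise let $x=\gamma e_1+\frac12e_2+\frac12e_j$, with $j$ uniform in $\{3,\dots,p\}$. This distribution lies in $\mathcal P(p,\gamma)$.

Take $w$ standard normal with first coordinates $u$ and $v$, and put $s=2\gamma u-v$ and $t=2\gamma u+v$. As $p\to\infty$, the law of large numbers gives
\[
r\to\theta\,\mathbf 1\{s\le0\}+(1-\theta)\Phi(-t)\qquad\text{almost surely}.
\]
By bounded convergence it suffices to evaluate $R_{\mathrm{ann}}$ for this limit.

If $s>0$ and $t\ge\sqrt{\ln m}$, then $u>\sqrt{\ln m}/(4\gamma)$, which has probability at most $m^{-2\kappa}$. If $t<\sqrt{\ln m}$, then $(1-r)^m\le\exp(-m^{1/2-o(1)})$. Hence
\[
\E\bigl[(1-r)^m\,\mathbf 1\{s>0\}\bigr]\le2m^{-2\kappa}\qquad\text{for large }m.
\]
On the other hand, the event that $u\ge0$ and $v\ge\sqrt{2\ln m}$ has probability $m^{-1-o(1)}$, and on it $r\le\theta+1/m$. So $\E(1-r)^m\ge m^{-1-\kappa-o(1)}$. As $\kappa>1$, the reweighted prior gives the event $s\le0$ probability $1-o(1)$. Therefore $R_{\mathrm{ann}}\ge(1-o(1))\theta$.
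\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For a fixed margin $\gamma\le1/9$ and unrestricted dimension, three different worst-case rates emerge as $m$ grows:
\begin{center}
\begin{tabular}{ll}
annealed prediction for the uniform prior & $\ln m/(\gamma^2m)$,\\
Gibbs learning, uniform prior or best prior on halfspaces & $\sqrt{\ln m}/(\gamma^2m)$,\\
support vector machine & $1/(\gamma^2m)$.
\end{tabular}
\end{center}
The first gap supports the case for studying typical solutions, which perform better than the volume bound or the annealed approximation can show. The second gap marks the limit of that approach. The support vector machine changes its output when it meets an example that it already classifies correctly but with too small a margin. A list learner never does, and Theorem~\ref{thm:lower} shows that no ordering of halfspaces can make up for this.

The lower bound is a worst-case statement. Its hard distribution depends on the prior and on $m$, and we have made no attempt to obtain a reasonable constant. Its proof also uses the fact that every hypothesis is a halfspace. Whether a prior on nonlinear classifiers, such as that of a deep network, can attain the rate $1/(\gamma^2m)$ on $\mathcal P(p,\gamma)$ in every dimension remains open.

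\appendix

\section{The High-Probability Bound}
\label{app:pac}

We prove the second part of Theorem~\ref{thm:upper}. The argument is in the spirit of those for stable compression schemes \citep{bousquet} and scenario programs \citep{campi}, with $a(\D)$ replacing the size of the compression set.

Put $A=6N\ge6$. The claim is trivial if $A>m/4$, so assume $A\le m/4$. Let $r(w)$ be the risk of $w$, and let $\D_n$ be a random sample of size $n$. For $r(w)<1$ define
\[
\Lambda_n(w)=\E\bigl[1/Z(\D_n)\bigm|w\text{ fits }\D_n\bigr].
\]
The output of Gibbs learning from $n\ge1$ examples has density $(1-r(w))^n\Lambda_n(w)$ with respect to the prior.

For $n\le m$, the definition of $a$ and the bound \eqref{eq:loo} give
\[
\frac1n\sum_{i=1}^n\frac1{Z(\D_n^{-i})}=\frac{1-a(\D_n)/n}{Z(\D_n)}\ge\frac{1-A/n}{Z(\D_n)} .
\]
Given that $w$ fits them, the examples are still independent and identically distributed. Taking conditional expectations therefore gives $\Lambda_{n-1}\ge(1-A/n)\Lambda_n$.

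Let $n_0=\lceil m/2\rceil$. For $n>n_0$ we have $A/n\le1/2$, and so $(1-A/n)^{-1}\le4^{A/n}$. Since $\sum_{n=n_0+1}^m1/n\le\ln2$, we obtain $\Lambda_m\le4^{A\ln2}\Lambda_{n_0}\le\e^A\Lambda_{n_0}$. For $0<\epsilon<1$ it follows that
\[
\Prob(R>\epsilon)\le\e^A(1-\epsilon)^{m-n_0}\int(1-r)^{n_0}\Lambda_{n_0}\,\dd\pi_0\le\e^{A-\epsilon m/4}.
\]
Take $\epsilon=4(A+\ln(1/\delta))/m$. If this is at least $1$, there is nothing to prove. \qed

\section{First Passage of a Gaussian Process}
\label{app:gauss}

We use Gaussian concentration in the following form \citep[Theorem 5.6]{blm}. If $f$ is a $1$-Lipschitz function of a standard normal vector, then each of the events $f\ge\E f+y$ and $f\le\E f-y$ has probability at most $\e^{-y^2/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:overshoot}]
Fix $y>0$. If $\eta_T<-y$, then $\tau_T<-y$. Let $i_0\le T$ be the first index with $\tau_{i_0}<-y$, which is not random. Either $T=i_0$, or $T>i_0$ and $\eta_{i_0}\le\tau_{i_0}$. In both cases $\eta_{i_0}<-y$. So $\Prob(\eta_T<-y)\le\Phi(-y)$, and integrating gives $\E(\eta_T)_-\le1$.

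For the second bound let $M_r=\max_{i\le r}(\eta_i-\tau_i)$, which is a $1$-Lipschitz function of $g_0$. Let $r$ be the first index with $\E M_r>y/2$, or $r=\infty$ if there is none. The event $\eta_T-(\tau_T)_+>y$ implies both $\eta_T>y$ and $\eta_T-\tau_T>y$. It is therefore covered by three cases.
\begin{itemize}
\item If $T<r$, then $\sup_{i<r}M_i>y$. This has probability at most $\e^{-y^2/8}$, by a monotone limit when $r=\infty$.
\item If $T=r$, then $\eta_r>y$. This has probability at most $\e^{-y^2/2}$.
\item If $T>r$, then $M_r\le0$. This has probability at most $\e^{-y^2/8}$.
\end{itemize}
The expectation is thus at most $3\int_0^\infty\e^{-y^2/8}\,\dd y=3\sqrt{2\pi}<8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
The idea is that a set of vectors can contain one with small $\nu_i$ only if its Gaussian width is large, and by then it already contains one that passes the test through $\eta_i$. The first half of this is the escape phenomenon of \citet{gordon}, in the $\ell_1$ form used by \citet{plan}.

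Put $L=\sqrt\ell$. Let $S$ be a non-empty set of indices and let $\varepsilon_l$ be independent uniform signs. Symmetrisation and the contraction principle \citep[Lemma 11.4 and Theorem 11.6]{blm} give
\begin{align*}
\E\sup_{i\in S}\sum_{l=1}^\ell\Bigl(\sqrt{2/\pi}-|\ip{g_l}{w_i}|\Bigr)
&\le2\,\E\sup_{i\in S}\sum_{l=1}^\ell\varepsilon_l|\ip{g_l}{w_i}|\\
&\le2\,\E\sup_{i\in S}\sum_{l=1}^\ell\varepsilon_l\ip{g_l}{w_i}=2L\,\E\sup_{i\in S}\eta_i .
\end{align*}
Dividing by $L$,
\begin{equation}\label{eq:width}
\E\inf_{i\in S}\nu_i\ge\sqrt{2/\pi}\,L-2\,\E\sup_{i\in S}\eta_i .
\end{equation}

Let $I=\{i:\tau_i\ge-L/40\}$. If $T\notin I$, then $\eta_T>-\tau_T>L/40$ and the conclusion holds. We may therefore assume that $I$ is non-empty, with least element $i_1$.

For $r\ge i_1$ let $\omega_r=\E\max\{\eta_i:i\in I,\ i\le r\}$. This sequence starts at $0$, and each increment is at most $\E(\eta_r-\eta_{i_1})_+<1$. Let $r$ be the first index with $\omega_r\ge L/4$, or $r=\infty$ if there is none, and put $S=\{i\in I:i\le r\}$. Then $\E\sup_{i\in S}\eta_i\le L/4+1$, so \eqref{eq:width} gives $\E\inf_{i\in S}\nu_i\ge0.29L-2$.

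Each $\nu_i$ is a $1$-Lipschitz function of $(g_1,\dots,g_\ell)$, and so is their infimum. Hence
\begin{equation}\label{eq:nu}
\inf_{i\in S}\nu_i\ge L/4
\end{equation}
with probability $1-o(1)$. Here and below, $o(1)$ tends to zero as $\ell\to\infty$, uniformly in the $w_i$ and $\tau_i$.

Next we show that $T\le r$ with probability $1-o(1)$. This is clear if $r=\infty$. Otherwise let $i^*$ be the first index that maximises $\eta_i$ over $S$. By concentration, $\eta_{i^*}\ge0.24L$ with probability $1-o(1)$. The index $i^*$ depends only on $g_0$, and each $\nu_i$ has mean $\sqrt{2/\pi}\,L<0.8L$. So also $\nu_{i^*}\le L$ with probability $1-o(1)$. On these two events
\[
\tau_{i^*}+\eta_{i^*}\ge0.215L>\nu_{i^*}/5,
\]
and hence $T\le i^*\le r$.

If $T\le r$ and $T\in I$, then $T\in S$, and \eqref{eq:nu} gives $\tau_T+\eta_T>\nu_T/5\ge L/20$. The conclusion therefore holds with probability $1-o(1)$, which exceeds $0.99$ once $\ell$ is larger than a universal constant.
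\end{proof}

\end{document}
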